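# Policy Gradient for Ratio Optimization: An Elementary Convergence Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Suttle, Koppel, and Liu that their Omega ratio actor-critic algorithm converges almost surely to a neighborhood of a global optimum. We give a self-contained proof that uses no differential equations and no stochastic approximation theorem. A single variance computation removes the noise, and the rest is deterministic. The proof also bounds the limiting optimality gap by an explicit multiple of the critic bias. The printed theorem needs some corrections, including a stability condition that every nonincreasing stepsize sequence satisfies, and we justify these by counterexamples.**

***Index Terms*—reinforcement learning, actor-critic methods, quasiconcave programming**

## I. Introduction

Many sequential decision problems ask for the best ratio of two long-run averages. An example from finance is the Omega ratio, which compares expected gains with expected losses. Suttle, Koppel, and Liu [1] proposed an actor-critic algorithm for this objective and stated a global guarantee in two parts. Stationary points are globally optimal [1, Thm. 1], and the iterates approach a neighborhood of such points when the critic bias is small [1, Thm. 2].

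In this paper we prove both parts by elementary means. First, we obtain global optimality from a one-line identity. Next, we cut time into blocks over which the sampling noise averages out. From one block to the next the critics contract and the actor increases an envelope of the objective, which gives convergence.

We prove the first part in a stronger form than the original. The second part is false if read literally, and we prove it with the following corrections.

1. The actor ascends. The minus sign in [1, (14), (17)] conflicts with the limiting dynamics [1, (20)].
2. Action probabilities are positive, as the use of $\nabla\log\pi_\theta$ presupposes.
3. The target is the set of all stationary points, rather than the asymptotically stable ones. Under hidden quasiconcavity the two sets agree unless the latter is empty.
4. Either the critics are bounded, or their stepsizes satisfy $\limsup_t\alpha_{t+1}/\alpha_t\le1$. In the second case we prove boundedness.

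Section V shows that none of 2–4 can simply be deleted.

### A. Related Work

The proofs are omitted from [1]. The closest written proof we know is by the same authors, for a different ratio [2]. It uses the perspective transform to extend the hidden concavity theory of [3], and then follows the actor-critic analysis of [4]. That analysis rests on the ordinary differential equation (ODE) method [5], [6]. It needs a stability theorem, a two-timescale theorem, a theorem on projected ODEs, and a perturbation argument for the bias. We use none of these.

For hidden convex objectives, [7, Props. 1, 2] gives short proofs of global optimality and gradient domination. They use a subdifferential chain rule and invert the Jacobian of the parametrization, which here is not square. Recent two-timescale analyses remain ODE-based. The work [8] proves stability when the noise has one fixed stationary law. The work [9] treats policy-dependent noise through the Poisson equation and the Skorokhod map, with a fast iterate that is projected or assumed bounded.

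Several of our ingredients are borrowed. Replacing a ratio by a difference is due to Dinkelbach [10], and pulling back line segments appears in the rate analyses of [3], [7]. Blocks of shrinking length were introduced in [11] for specific stepsizes. Identity (8) is familiar from temporal difference (TD) learning [12], [13], and Lemma 3 reproves [4, Lemma 4]. The use of the Moreau envelope as a potential comes from [14]; see also [7], [15]. Proposition 1 is in the spirit of [16] and uses a level-crossing argument like those of [17], [18]. Our contribution is to combine these through Lemma 1, which serves both timescales and controls the critics before the policy is known to move slowly.

## II. Problem Formulation

### A. Markov Decision Processes

Let $(\mathcal S,\mathcal A,p,r)$ be a finite Markov decision process. Let $\{\pi_\theta\}$ be a policy class indexed by a compact convex set $\Theta\subset\mathbb R^d$. Write $P_\theta$ for the state transition matrix under $\pi_\theta$, $d_\theta$ for its stationary law, and $\lambda_\theta(s,a)=d_\theta(s)\pi_\theta(a|s)$ for the occupancy measure.

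Let $\mathcal X$ be the set of transitions $x=(s,a,s')$ with $p(s'|s,a)>0$. We write $\mathbb E_\theta$ for expectation under the law $\lambda_\theta(s,a)p(s'|s,a)$ on $\mathcal X$. Under this law, both $s$ and $s'$ have distribution $d_\theta$. Norms are Euclidean.

### B. Omega Ratio

Given a threshold $\tau$, put $r^\pm=\max(0,\pm(r-\tau))$ and $J^\pm(\theta)=\mathbb E_\theta[r^\pm(s,a)]$. As in [1], we assume $J^->0$ on $\Theta$. The problem is to attain

$$\Omega^*=\max_{\theta\in\Theta}\Omega(\theta),\qquad \Omega=J^+/J^-.$$

To measure stationarity, let $\sigma(\theta)$ be the least nonnegative number such that

$$\nabla\Omega(\theta)^\top(y-\theta)\le\sigma(\theta)\|y-\theta\|\quad\text{for all }y\in\Theta.$$

The stationary set is $\mathcal Z=\{\theta:\sigma(\theta)=0\}$. It contains every maximizer and every zero of $\nabla\Omega$, and it is the equilibrium set of the projected ODE [1, (20)]. Its closed $\varepsilon$-neighborhood is denoted $\mathcal Z^\varepsilon$.

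## III. Algorithm

The algorithm of [1] keeps two running averages $\mu_t^\pm$, two linear critics $\omega_t^\pm$ with features $\phi:\mathcal S\to\mathbb R^K$, and an actor $\theta_t\in\Theta$. At time $t$ it draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and observes $x_t=(s_t,a_t,s_{t+1})$. With $r_t^\pm=r^\pm(s_t,a_t)$, it computes

$$\mu_t^\pm=(1-\alpha_t)\mu_{t-1}^\pm+\alpha_tr_t^\pm,\tag{1}$$

$$\delta_t^\pm=r_t^\pm-\mu_t^\pm+(\phi(s_{t+1})-\phi(s_t))^\top\omega_t^\pm,\tag{2}$$

$$\omega_{t+1}^\pm=\omega_t^\pm+\alpha_t\delta_t^\pm\phi(s_t),\tag{3}$$

$$\theta_{t+1}=\Gamma(\theta_t+\beta_tG_t),\qquad G_t=\frac{\mu_t^-\delta_t^+-\mu_t^+\delta_t^-}{(\mu_t^-)^2}\nabla\log\pi_{\theta_t}(a_t|s_t).\tag{4}$$

Here $\Gamma$ is the Euclidean projection onto $\Theta$, and the stepsizes $\alpha_t>0$, $\beta_t\ge0$ are deterministic. We take the recursion to be well defined, meaning $\mu_t^-\ne0$. This is automatic if $\mu_{-1}^->0$ and all $\alpha_t<1$.

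## IV. Theoretical Results

### A. Hidden Quasiconcavity

We begin with global optimality. The following condition is weaker than [1, Assumption 1], which also asks for a Lipschitz Jacobian.

**Assumption 1.** The map $\theta\mapsto\lambda_\theta$ is differentiable and injective on $\Theta$, its image is convex, and its inverse $h$ is Lipschitz with constant $L>0$.

**Theorem 1.** Let Assumption 1 hold, and put $C=\sqrt2L\max_\Theta J^-/\min_\Theta J^-$. Then

$$\Omega^*-\Omega(\theta)\le C\sigma(\theta)\quad\text{for all }\theta\in\Theta.$$

In particular, every stationary point is a global maximizer.

*Proof.* Let $\theta^*$ be a maximizer. For $u\in(0,1]$ put $y_u=h((1-u)\lambda_\theta+u\lambda_{\theta^*})$, so that $\|y_u-\theta\|\le\sqrt2Lu$. The function $J^+(\cdot)-\Omega(\theta)J^-(\cdot)$ is linear in the occupancy measure and vanishes at $\theta$. Hence

$$J^-(y_u)\,[\Omega(y_u)-\Omega(\theta)]=u\,J^-(\theta^*)\,[\Omega^*-\Omega(\theta)].$$

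The bracket on the left is at most $\sqrt2L\sigma(\theta)u+o(u)$. Divide by $u$ and let $u\to0$. ∎

It follows that $\mathcal Z$ is the image under $h$ of the convex set on which $J^+=\Omega^*J^-$, so $\mathcal Z$ is connected. An asymptotically stable equilibrium is isolated. Therefore, under Assumption 1, the target set of [1] is either empty or equal to $\mathcal Z$.

### B. Block Averages

We next remove the noise. For the rest of Section IV we impose Assumptions 2–4 of [1], with positivity made explicit.

**Assumption 2.** $\sum_t\alpha_t=\sum_t\beta_t=\infty$, $\sum_t(\alpha_t^2+\beta_t^2)<\infty$, and $\beta_t/\alpha_t\to0$.

**Assumption 3.** The matrix $\Phi$ with rows $\phi(s)^\top$ has independent columns, whose span does not contain the all-ones vector. Equivalently, $\Phi u$ is constant only for $u=0$.

**Assumption 4.** Each $\pi_\theta(a|s)$ is positive and continuously differentiable on $\Theta$, and each $P_\theta$ is ergodic (irreducible and aperiodic).

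Since $d_\theta$ is the unique solution of a linear system with $C^1$ coefficients, $d_\theta$, $J^\pm$, and $\Omega$ are $C^1$.

Let $\gamma$ be either $\alpha$ or $\beta$, and put $T_n=\sum_{t\ge n}\gamma_t^2$. Starting from $n_0=0$, let $n_{j+1}$ be the first index for which

$$\Delta_j:=\sum_{n_j\le t<n_{j+1}}\gamma_t\ \ge\ T_{n_j}^{1/4}.$$

We call the intervals $[n_j,n_{j+1})$ the $\gamma$-blocks. On block $j$ we have $\gamma_t\le T_{n_j}^{1/2}\le\Delta_j^2$. Thus $\Delta_j\le T_{n_j}^{1/4}+T_{n_j}^{1/2}\to0$, while $\sum_j\Delta_j=\infty$. Write

$$z_j=\theta_{n_j},\qquad \langle Y_t\rangle_j=\Delta_j^{-1}\sum_{n_j\le t<n_{j+1}}\gamma_tY_t.$$

Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

**Lemma 1.** The following statements hold almost surely (a.s.).

1) For every $x\in\mathcal X$, $\liminf_j\langle 1\{x_t=x\}\rangle_j>0$.

2) If $\theta_{t+1}-\theta_t=O(\gamma_t)$, then $\langle F(\theta_t,x_t)\rangle_j=\mathbb E_{z_j}[F(z_j,x)]+o(1)$ for every continuous $F$ on $\Theta\times\mathcal X$.

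*Proof.* For $x=(s,a,s')$, the variables

$$\xi_t=1\{x_t=x\}-1\{s_t=s\}\,\pi_{\theta_t}(a|s)\,p(s'|s,a)$$

are martingale differences bounded by $1$, and hence orthogonal. For any fixed lag $k\ge0$,

$$\mathbb E\sum_{j:\,n_j\ge k}\langle\xi_{t-k}\rangle_j^2\le\sum_j\frac{T_{n_j}-T_{n_{j+1}}}{\sqrt{T_{n_j}}}\le2\sum_j\left(\sqrt{T_{n_j}}-\sqrt{T_{n_{j+1}}}\right)<\infty.$$

So a.s., for all $k$ and $x$,

$$\langle\xi_{t-k}\rangle_j\to0.\tag{5}$$

Define probability row vectors by $d_j^k(s)=\langle1\{s_{t-k}=s\}\rangle_j$. Summing (5) over $s$ and $a$ gives, for $k\ge1$,

$$d_j^{k-1}(s')=\langle P_{\theta_{t-k}}(s_{t-k},s')\rangle_j+o(1).\tag{6}$$

Let $Q=\min_\theta P_\theta$, taken entrywise. By positivity and compactness, $Q$ has the same positive entries as every $P_\theta$. Hence some power $Q^{k_0}$ has all entries at least $q>0$. Iterating (6) gives $d_j^0\ge d_j^{k_0}Q^{k_0}-o(1)\ge q-o(1)$ entrywise. Now (5) with $k=0$ yields 1).

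Under the hypothesis of 2), for each fixed $k$ we have $\theta_{t-k}-z_j\to0$ uniformly over $t$ in block $j$. Iterating (6) then gives $d_j^0=d_j^kP_{z_j}^k+o(1)$. The matrix $P_{z_j}^{k_0}$ contracts $\ell^1$ distances between probability vectors by the factor $1-q$. Since $k$ is arbitrary, $d_j^0-d_{z_j}\to0$. Statement 2) follows from (5) with $k=0$ and uniform continuity. ∎

This is the only probabilistic step. From now on we fix a sample path on which Lemma 1 holds for both $\alpha$ and $\beta$.

### C. Convergence

We first treat the critics, dropping the superscript $\pm$ where both signs behave alike. Equation (3) reads

$$\omega_{t+1}=\omega_t+\alpha_t(b_t-A_t\omega_t),\tag{7}$$

with $A_t=\phi(s_t)(\phi(s_t)-\phi(s_{t+1}))^\top$ and $b_t=(r_t-\mu_t)\phi(s_t)$. The stationary counterparts are

$$A(\theta)=\mathbb E_\theta[\phi(s)(\phi(s)-\phi(s'))^\top],\qquad b(\theta)=\mathbb E_\theta[(r(s,a)-J(\theta))\phi(s)].$$

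For $v=\Phi u$ we have

$$2u^\top A_tu=[v(s_t)-v(s_{t+1})]^2+[v(s_t)^2-v(s_{t+1})^2].\tag{8}$$

By irreducibility and Assumption 3, the form $\sum_{x\in\mathcal X}[v(s)-v(s')]^2$ is positive definite in $u$. The second term of (8) has mean zero under $\mathbb E_\theta$. Thus $u^\top A(\theta)u$ is positive definite, uniformly in $\theta$ by compactness. The TD fixed point $\omega(\theta)=A(\theta)^{-1}b(\theta)$, which solves [1, (18), (19)], is therefore $C^1$ and hence Lipschitz.

The next condition is not listed in [1]. Every nonincreasing sequence $\{\alpha_t\}$ satisfies it.

**Assumption 5.** Either $\limsup_t\alpha_{t+1}/\alpha_t\le1$, or the sequences $\{\omega_t^\pm\}$ are a.s. bounded.

**Lemma 2.** Under Assumptions 2–5, $\mu_t^\pm-J^\pm(\theta_t)\to0$ and $\omega_t^\pm-\omega^\pm(\theta_t)\to0$ a.s.

*Proof.* We use $\alpha$-blocks and two simple facts. First, for bounded matrices $A$ with $u^\top Au\ge2c\|u\|^2$, where $c>0$, expanding the square gives $\|I-\Delta A\|\le1-c\Delta$ for small $\Delta>0$. Second, for real sequences,

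$$u_{j+1}\le(1-c\Delta_j)u_j+\Delta_jq_j\ \text{ eventually}\quad\Longrightarrow\quad\limsup u_j\le c^{-1}\limsup q_j.\tag{9}$$

Indeed, for any $\ell>c^{-1}\limsup q_j$, the positive part of $u_j-\ell$ eventually shrinks by the factor $1-c\Delta_j$ at each step.

*Block recursions.* Since $\alpha_t\le1$ eventually, $\mu_t$ is bounded and varies by $O(\Delta_j)$ over block $j$. So $m_j=\mu_{n_j-1}$ satisfies

$$m_{j+1}=(1-\Delta_j)m_j+\Delta_j\langle r_t\rangle_j+O(\Delta_j^2).\tag{10}$$

Both $A_t$ and $b_t$ are bounded, so $1+\|\omega_t\|$ grows by at most a factor $1+O(\alpha_t)$ per step. Hence $\omega_t$ varies by $O(\Delta_j)(1+\|\omega_{n_j}\|)$ over the block, and summing (7) gives

$$\omega_{n_{j+1}}=(I-\Delta_j\langle A_t\rangle_j)\,\omega_{n_j}+\Delta_j\langle b_t\rangle_j+O(\Delta_j^2)(1+\|\omega_{n_j}\|).\tag{11}$$

*Stability.* The reward $r^-$ is nonnegative and not identically zero, so $\liminf\langle r_t^-\rangle_j>0$ by Lemma 1(1). Applying (9) to $-m_j^-$ gives $\liminf\mu_t^->0$.

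Suppose that $\limsup\alpha_{t+1}/\alpha_t\le1$. For a unit vector $u$, let $g_t=\max_s\|\phi(s)\|^2-v(s_t)^2$, which is bounded and nonnegative. The second term of (8) is $g_{t+1}-g_t$, and

$$\alpha_t(g_{t+1}-g_t)\ge\alpha_{t+1}g_{t+1}-\alpha_tg_t-o(\alpha_t).$$

Telescoping and using $\alpha_{n_j}\le\Delta_j^2$, we find that this term has block average at least $-o(1)$. By Lemma 1(1), the block average of the first term of (8) is eventually bounded away from zero. Both bounds are uniform in $u$. So (11) gives $\|\omega_{n_{j+1}}\|\le(1-c\Delta_j)\|\omega_{n_j}\|+O(\Delta_j)$ for some $c>0$ and all large $j$, and (9) applies. Thus $\omega_t$ is bounded in either case of Assumption 5.

*Tracking.* It follows that $G_t$ is bounded, so $\theta_{t+1}-\theta_t=O(\beta_t)=o(\alpha_t)$. Hence $J(z_j)$ and $\omega(z_j)$ change by $o(\Delta_j)$ per block, and Lemma 1(2) applies. It gives $\langle r_t\rangle_j=J(z_j)+o(1)$, so (10) becomes

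$$m_{j+1}-J(z_{j+1})=(1-\Delta_j)(m_j-J(z_j))+o(\Delta_j).$$

By (9), $\mu_t-J(\theta_t)\to0$. Lemma 1(2) now gives $\langle b_t\rangle_j=b(z_j)+o(1)$ and $\langle A_t\rangle_j=A(z_j)+o(1)$, so (11) becomes

$$\omega_{n_{j+1}}-\omega(z_{j+1})=(I-\Delta_jA(z_j))(\omega_{n_j}-\omega(z_j))+o(\Delta_j).$$

One more application of (9) completes the proof. ∎

We next identify the actor's mean direction. Define

$$\delta^\pm(\theta,x)=r^\pm(s,a)-J^\pm(\theta)+(\phi(s')-\phi(s))^\top\omega^\pm(\theta).$$

Let $G(\theta,x)$ be the expression for $G_t$ in (4), with $J^\pm(\theta)$ and $\delta^\pm(\theta,x)$ in place of $\mu_t^\pm$ and $\delta_t^\pm$. The bias, denoted $\epsilon_\theta$ in [1], is

$$e=\frac{J^-e^+-J^+e^-}{(J^-)^2},\qquad e^\pm(\theta)=\sum_sd_\theta(s)\,\nabla_\theta\sum_{a,s'}\pi_\theta(a|s)p(s'|s,a)\delta^\pm(\theta,x).$$

In the notation of [1], the inner sum is $\overline v_\theta^\pm(s)-\phi(s)^\top\omega_\theta^\pm$.

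**Lemma 3.** For every $\theta\in\Theta$, $\mathbb E_\theta[G(\theta,x)]=\nabla\Omega(\theta)+e(\theta)$.

*Proof.* The product rule gives $e^\pm=\mathbb E_\theta[\delta^\pm\nabla\log\pi_\theta]+\mathbb E_\theta[\nabla\delta^\pm]$. Since $s$ and $s'$ have the same law, the last term is $-\nabla J^\pm$. Now apply the quotient rule. ∎

We can now prove the main result.

**Theorem 2.** Under Assumptions 1–5, almost surely

$$\limsup_t\,[\Omega^*-\Omega(\theta_t)]\le C\limsup_t\|e(\theta_t)\|.\tag{12}$$

Consequently, for each $\varepsilon>0$ there is a $\delta>0$ such that $\theta_t\to\mathcal Z^\varepsilon$ a.s. on the event $\limsup_t\|e(\theta_t)\|<\delta$. Here $\mathcal Z$ is the set of global maximizers.

*Proof.* We use $\beta$-blocks. By Lemma 2, $G_t=G(\theta_t,x_t)+o(1)$, so $G_t$ is bounded and $\theta_t$ varies by $O(\Delta_j)$ over block $j$. Lemmas 1(2) and 3 give $\langle G_t\rangle_j=\nabla\Omega(z_j)+e(z_j)+o(1)$. Since $\Gamma$ is nonexpansive, $\|\theta_{t+1}-y\|^2\le\|\theta_t+\beta_tG_t-y\|^2$ for $y\in\Theta$. Expanding and summing over the block gives, uniformly in $y$,

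$$\|z_{j+1}-y\|^2\le\|z_j-y\|^2-2\Delta_j[\nabla\Omega(z_j)+e(z_j)]^\top(y-z_j)+o(\Delta_j).\tag{13}$$

For $\kappa>0$, consider the envelope

$$V_j=\max_{y\in\Theta}\left\{\Omega(y)-\frac{\|y-z_j\|^2}{2\kappa}\right\}.$$

Let $y_j$ attain the maximum, and put $w_j=(y_j-z_j)/\kappa$. First-order optimality gives $(\nabla\Omega(y_j)-w_j)^\top(y-y_j)\le0$ for all $y\in\Theta$. From this inequality and its special case $y=z_j$,

$$\sigma(y_j)\le\|w_j\|,\qquad\|w_j\|^2\le\nabla\Omega(y_j)^\top w_j.\tag{14}$$

With $B=\max_\Theta\|\nabla\Omega\|$, it follows that $\|w_j\|\le B$. Therefore

$$\|y_j-z_j\|\le\kappa B,\qquad\Omega(z_j)\le V_j\le\Omega(y_j)\le\Omega(z_j)+\kappa B^2.\tag{15}$$

Take any $\delta>\limsup\|e(\theta_t)\|$. If $\kappa$ is small enough, uniform continuity gives $\|\nabla\Omega(z_j)+e(z_j)-\nabla\Omega(y_j)\|\le\delta$ for large $j$. Using $y_j$ as a candidate in the maximum defining $V_{j+1}$, we obtain from (13) and (14)

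$$V_{j+1}-V_j\ge\Delta_j\big[\|w_j\|(\|w_j\|-\delta)-o(1)\big].\tag{16}$$

Let $\delta'>\delta$ and $\ell=\Omega^*-C\delta'-\kappa B^2$. If $V_j\le\ell$, then $\Omega(y_j)\le\Omega^*-C\delta'$ by (15), so $\|w_j\|\ge\delta'$ by Theorem 1 and (14). Thus, for large $j$, $V_j$ rises by at least a fixed positive multiple of $\Delta_j$ whenever $V_j\le\ell$. Otherwise it falls by at most $O(\Delta_j)$. Since $\sum\Delta_j=\infty$ and $\Delta_j\to0$, we get $\liminf V_j\ge\ell$.

By (15), $\liminf\Omega(\theta_t)\ge\Omega^*-C\delta'-2\kappa B^2$. Let $\kappa\to0$, and then let $\delta$ and $\delta'$ decrease to $\limsup\|e(\theta_t)\|$. This proves (12). For the last assertion, use compactness to choose $\delta$ with $\{\Omega\ge\Omega^*-C\delta\}\subset\mathcal Z^\varepsilon$. ∎

The statement [1, Thm. 2] does not itself list Assumption 1. It fails in that generality (Example 1), but (16) yields a valid replacement under the usual weak Sard condition [17]. This condition holds whenever $\mathcal Z$ is finite, and in particular if all equilibria are asymptotically stable. We do not determine whether it can be weakened.

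**Proposition 1.** Let Assumptions 2–5 hold, and suppose that $\Omega(\mathcal Z)$ has empty interior. For each $\varepsilon>0$ there is a $\delta>0$, independent of the features and stepsizes, such that $\theta_t\to\mathcal Z^\varepsilon$ a.s. on the event $\limsup_t\|e(\theta_t)\|<\delta$.

*Proof.* The sublevel sets of $\sigma$ are closed. So $\mathcal Z$ is compact, and $\sigma$ is bounded away from zero on any compact set disjoint from $\mathcal Z$. Choose $c\in(0,1]$ such that $\sigma(y)\ge c$ whenever $\operatorname{dist}(y,\mathcal Z)\ge\varepsilon/4$. Put

$$M=2(B+1)\operatorname{diam}\Theta+1,\qquad\zeta=c^2\varepsilon^2/(5M).$$

Choose a finite set $\Lambda$, disjoint from $\Omega(\mathcal Z)$, that meets every open subinterval of $\Omega(\Theta)$ of length $\zeta$. Then choose $\eta>0$ and $\delta\in(0,c/2]$ such that $\sigma(y)\ge2\delta$ whenever $\Omega(y)$ is within $\eta$ of $\Lambda$.

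Equations (13)–(16) did not use Assumption 1. Take $\kappa$ small enough that they hold, with $\kappa B\le\varepsilon/4$ and $\kappa B^2\le\eta/2$. Consider only large $j$.

Suppose that $V_j\ge\ell>V_{j+1}$ for some $\ell\in\Lambda$. Then $V_j-\ell=O(\Delta_j)$, so $\Omega(y_j)$ is within $\eta$ of $\ell$. Hence $\|w_j\|\ge2\delta$, and (16) gives $V_{j+1}>V_j$, a contradiction. No level in $\Lambda$ is crossed downward, so

$$\limsup V_j-\liminf V_j\le\zeta.\tag{17}$$

Let $\rho_j=\operatorname{dist}(z_j,\mathcal Z)$. If $\rho_j\ge\varepsilon/2$, then $\|w_j\|\ge c$ and $V_{j+1}-V_j\ge c^2\Delta_j/3$. Since $V_j$ is bounded, $\rho_j<\varepsilon/2$ infinitely often. Also, (13) gives $\rho_{j+1}^2\le\rho_j^2+M\Delta_j$.

Consider a passage to $\rho_j\ge\varepsilon$, starting from the last preceding index with $\rho_j<\varepsilon/2$. Its blocks have total length at least $3\varepsilon^2/(4M)$, so it raises $V_j$ by at least $c^2\varepsilon^2/(4M)-o(1)$. By (17) there are only finitely many such passages. ∎

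## V. Examples

To show why the corrections are needed, take $\mathcal S=\{0,1\}$, $\tau=0$, $\phi(s)=6+s$, and $\Theta=[1/4,1/2]$. There are three actions.

| Action | Effect on state | Reward | Probability |
|---|---|---|---|
| switch | changes it | $1$ | $\theta$ |
| wait | none | $0$ | $3/4-\theta$ |
| pay | none | $-1$ | $1/4$ |

Here $d_\theta$ is uniform and $\lambda_\theta$ is affine and injective, so Assumptions 1, 3, and 4 hold. We have $\Omega(\theta)=4\theta$ and $\mathcal Z=\{1/2\}$. The reward law does not depend on the state, so $\omega^\pm(\theta)=0$ and $e\equiv0$. By (4), $G_t=0$ after waiting or paying.

**Example 1 (target set).** Let $\Theta=[-1,1]$, and replace $\theta$ in the table by $(1+\theta^2)/4$. The bias is still zero, and the asymptotically stable equilibria are $\pm1$. The score $\nabla\log\pi_\theta$ vanishes at $0$, so the iterates started there never move.

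**Example 2 (positivity).** Let $\Theta=[0,1/2]$, and let paying also change the state. All assumptions on the model except positivity hold, and the bias is zero. From $\theta_0=0$ the agent never chooses to switch, so it stays at the worst policy.

**Example 3 (stepsizes).** In the original model, take $\mu_{-1}^\pm=1$ and

$$(\alpha_t,\beta_t)=\begin{cases}\big(\tfrac18(t+1)^{-2/3},\ (t+1)^{-1}\big),&t\text{ even},\\[2pt]\big(\tfrac18(t+1)^{-2},\ 0\big),&t\text{ odd}.\end{cases}$$

Assumptions 1–4 hold. We claim that if $\theta_0=1/4$ and $\omega_0^\pm=\pm R$ with $R$ large, then with positive probability $\theta_t=1/4$ infinitely often.

Consider an auxiliary chain $(\theta_t,s_t)$ in which $\theta_t$ changes only on a switch at an even time. A switch $0\to1$ sets it to $1/2$, and a switch $1\to0$ sets it to $1/4$. Observed at even times, this chain is irreducible on $(\frac14,0),(\frac14,1),(\frac12,0),(\frac12,1)$. Its stationary law is $(12,8,6,6)/32$, which an even step sends to $(14,6,3,9)/32$ and an odd step restores.

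At even times the two switches have stationary probabilities $6/32$ and $5/32$. So $Y_t=\phi(s_t)(s_{t+1}-s_t)$ has stationary mean $(6\cdot6-7\cdot5)/32>0$ at those times. Put $\Pi_t=\prod_{k<t}(1+\alpha_kY_k)$. The ergodic theorem for finite chains and summation by parts give $\log\Pi_t\sim ct^{1/3}$ a.s., with $c>0$. Hence

$$N=\sum_{t\ge1}\Pi_t^{-1}+\sup_t\,(t+2)\Pi_t^{-1}$$

is a.s. finite. Choose $R$ with $\mathbb P(N\le R)>0$.

Drive the algorithm and the auxiliary chain with the same random numbers. While they agree, (3) reads $\omega_{t+1}^\pm=(1+\alpha_tY_t)\omega_t^\pm$ plus a term of size at most $1$. On $\{N\le R\}$ this gives

$$\pm\omega_t^\pm\ge\Pi_t\Big(R-\sum_{k\ge1}\Pi_k^{-1}\Big)\ge t+2.$$

On a switch at an even time, $\delta_t^+$ and $-\delta_t^-$ therefore have the sign of $s_{t+1}-s_t$ and size at least $t+1$. Since $0<\mu_t^\pm\le1$, the step $\beta_tG_t$ has that sign and size at least $2$. It is projected to the endpoint prescribed by the auxiliary chain. By induction the two processes agree forever on $\{N\le R\}$, which proves the claim.

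## VI. Conclusion

We have derived the global convergence guarantee of [1] from a line-segment identity, one variance bound, and deterministic estimates over blocks. The argument accounts for single-trajectory sampling, unprojected critics, and the random denominator in the actor update. It also gives the explicit bound (12). A natural next question is whether the same blocks yield convergence rates.
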